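\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\title{A Short Analysis of Interference Constrained Beam Alignment via Restarted Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter wave transmitter has to follow a changing channel while limiting its interference with other users. Deng, Zhou, Ghosh, Gupta and Shroff proposed a restarted primal-dual kernelized bandit algorithm for this task and stated bounds of order $T^{3/4}$ on its dynamic regret and constraint violation. We give a short, self-contained proof of these bounds for the same algorithm. It consists of one estimation lemma and two telescoping sums, and it uses no duality theory. The main observation is that whenever the multiplier overshoots its cap, the selected beam already satisfies the estimated constraint up to the drift error. The proof gives explicit constants and avoids a sign problem in the original argument. With a different restart period, it also lowers the exponent of the information gain from $7/8$ to $3/4$.
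\end{abstract}

\section{Introduction}
Directional beams give millimeter wave links their range, but a good beam must be learned from noisy measurements, and it stays good only until the channel moves. It may also disturb other receivers. Deng et al.~\cite{deng} model this as a kernelized bandit whose reward and constraint both vary with time. Their algorithm combines upper confidence bounds (UCB), periodic restarts, and a Lagrange multiplier confined to an interval $[0,\rho]$.

An analysis of this algorithm faces two obstacles. \textbf{(I) Stale data.} The regression uses measurements of past channels, so it is biased. In \cite{deng} this bias is controlled by a lemma imported from \cite{zhoushroff}. \textbf{(II) A moving constraint.} The usual way to bound the violation compares the average action with a single optimal multiplier. Here the optimal multiplier changes in every slot, and \cite{deng} carries out a sensitivity analysis of each slot's optimization problem. The resulting proof has eight lemmas. This raises a question: \textit{can the violation be read directly from the multiplier that the algorithm computes?}

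It can. Apart from the projection, the multiplier is a scaled running sum of the estimated constraint values. Projection at $0$ only increases it, so violation can go unrecorded only at the cap $\rho$. Near the cap, the penalty outweighs every possible difference in reward, and the algorithm picks a nearly feasible beam. Hence almost nothing goes unrecorded.

Our contributions are the following.

\textbf{1) A simpler proof:} We resolve (II) by a two-case inspection of the multiplier update, with no optimal multipliers, strong duality or subgradients. We resolve (I) within the Cauchy--Schwarz step that the stationary confidence bound needs anyway. No bandit result is taken as a black box. Beyond linear algebra and a Gaussian integral, the only outside tool is Ville's inequality.

\textbf{2) Sharper guarantees:} We obtain explicit bounds for every restart period and every variation budget. They imply Theorem~1 and Corollary~2 of \cite{deng}, and the violation bound holds on every time interval.

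\section{Related Work}
\subsection{Constrained bandits}
The only earlier proof of the theorem that we know is the one in \cite{deng}. It adapts the stationary analysis of Zhou and Ji~\cite{zhouji}, which rests on convex duality. Ding and Lavaei~\cite{dinglavaei} also use duality for non-stationary constrained decision processes.

One step in \cite{deng} needs care. The proof of its Lemma~9 ends by bounding $d_t/(\rho-\phi_t^*)$ by $2d_t/\rho$. Here $\phi_t^*\le\rho/2$ is the optimal multiplier, and $d_t$ is the quantity called $\delta(x_t,\rho)$ there. In general this requires $d_t\ge0$, but $d_t$ contains a telescoping difference and can be negative. Our argument does not use that lemma.

The idea that a Slater point pushes a large multiplier back down is classical. It appears in subgradient methods \cite{nedic}, in drift analyses of online learning \cite{yu,liu}, and in online allocation \cite{balseiro}. The closest instance is due to Xu et al.~\cite{xu}, who control an uncapped multiplier for fixed kernelized functions with observed contexts. In our setting the estimates are biased, so the multiplier can reach its cap. We apply the idea only in those slots and charge the overflow to the bias. The regret summation is the standard one, as in \cite{zhouji,deng}.

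\subsection{Non-stationary bandits}
Restarted GP-UCB was analyzed under a variation budget in \cite{zhoushroff}. We replace the bias estimate used there by the misspecification estimate of Bogunovic and Krause~\cite[Lemma~2]{bogunovic}, which takes one line to prove. For linear bandits, Hu et al.~\cite{hu} also treat drift within a block as misspecification, and Wang et al.~\cite{wang} obtain the analogous exponent $3/4$ by measuring bias and noise in the same norm. The noise bound and the bound on the sum of posterior deviations come from \cite{abbasi,srinivas,chowdhury}. We reprove both.

\section{Problem Statement}
In each slot $t=1,\dots,T$, the transmitter picks a beam $x_t$ from a finite codebook $X$ and observes
\[
r_t=f_t(x_t)+n_t,\qquad c_t=g_t(x_t)+\epsilon_t .
\]
The unknown function $f_t$ is the signal strength at the intended user. The unknown function $g_t$ is the largest excess of interference over its threshold among the other users. Given the past and $x_t$, both noises are $\nu$-sub-Gaussian for some $\nu>0$. That is, the conditional expectations of $e^{zn_t}$ and $e^{z\epsilon_t}$ are at most $e^{z^2\nu^2/2}$ for all real $z$.

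For a distribution $\pi$ on $X$, let $\E_\pi h=\sum_x\pi(x)h(x)$. Let $\pi_t^*$ maximize $\E_\pi f_t$ subject to $\E_\pi g_t\le0$. The dynamic regret and the constraint violation are
\begin{align*}
R(T)&=\sum_{t=1}^T\big(\E_{\pi_t^*}f_t-f_t(x_t)\big),\\
V(T)&=\max\Big\{0,\ \sum_{t=1}^T g_t(x_t)\Big\}.
\end{align*}

\section{The Kernelized Bandit Model}
\subsection{Preliminaries}
The assumptions are those of \cite{deng}. Let $k,\tilde k$ be kernels on $X$, and let $\|\cdot\|_k,\|\cdot\|_{\tilde k}$ be the norms of their reproducing kernel Hilbert spaces (RKHS).

\begin{assumption}[Boundedness]
There are $B,G>0$ with $\|f_t\|_k\le B$ and $\|g_t\|_{\tilde k}\le G$ for all $t$. Also, $k(x,x)\le1$ and $\tilde k(x,x)\le1$ for all $x$.
\end{assumption}

Thus $|h(x)|\le\|h\|$ in either space. In particular, $|f_t|\le B$ and $|g_t|\le G$.

\begin{assumption}[Slater Condition]
For some $\tau>0$, every slot $t$ has a distribution $\pi_t^o$ with $\E_{\pi_t^o}g_t\le-\tau$.
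\end{assumption}

\begin{assumption}[Variation Budget]
$\sum_{t<T}\|f_{t+1}-f_t\|_k\le B_f$ and $\sum_{t<T}\|g_{t+1}-g_t\|_{\tilde k}\le B_g$.
\end{assumption}

\textbf{Regression}: Split the horizon into $N=\lceil T/W\rceil$ consecutive \emph{blocks} of $W$ slots, the last possibly shorter. Let $t_0$ be the first slot of the block containing $t$, and fix $\lambda>0$. With indices $s,s'$ ranging over $t_0,\dots,t-1$, put $K=[k(x_s,x_{s'})]$, $\mathbf k(x)=[k(x_s,x)]$ and $\mathbf r=[r_s]$. Then
\begin{align*}
\mu_{t-1}(x)&=\mathbf k(x)^\top(K+\lambda I)^{-1}\mathbf r,\\
\sigma_{t-1}^2(x)&=k(x,x)-\mathbf k(x)^\top(K+\lambda I)^{-1}\mathbf k(x).
\end{align*}

\textbf{Information gain}: Let $\gamma_m$ be the maximum of $\frac12\log\det(I+K/\lambda)$ over kernel matrices of $m$ beams, with repetitions allowed. It is nondecreasing in $m$, and $\gamma_0=0$. For $\delta\in(0,1)$, set
\[
\beta_{t-1}=B+\nu\sqrt{2\big(\gamma_{t-t_0}+\log(1/\delta)\big)/\lambda}.
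\]
Replacing $(k,r_s,B)$ by $(\tilde k,c_s,G)$ defines $\tilde\mu,\tilde\sigma,\tilde\gamma$ and $\tilde\beta_{t-1}$.

\subsection{Algorithm}
Algorithm~\ref{alg} restates the method of \cite{deng}. As in the analysis there, truncation applies to the whole confidence bound, and a restart clears the data but keeps the multiplier.

\begin{algorithm}[t]
\caption{Restart GP-UCB with Constraints \cite{deng}}\label{alg}
\KwIn{$W$, $\lambda$, $\delta$, $\rho\ge4B/\tau$, $\eta=\rho/(G\sqrt T)$}
$\phi_1=0$\;
\For{$t=1,\dots,T$}{
If $t$ begins a block, discard all data\;
$\hat f_t=\Proj_{[-B,B]}(\mu_{t-1}+\beta_{t-1}\sigma_{t-1})$\;
$\hat g_t=\Proj_{[-G,G]}(\tilde\mu_{t-1}-\tilde\beta_{t-1}\tilde\sigma_{t-1})$\;
Play $x_t\in\arg\max_x\{\hat f_t(x)-\phi_t\hat g_t(x)\}$ and record $r_t,c_t$\;
$\phi_{t+1}=\Proj_{[0,\rho]}(\phi_t+\eta\hat g_t(x_t))$\;
}
\end{algorithm}

\section{Performance Analysis}
Let $\beta=B+\nu\sqrt{2(\gamma_W+\log(1/\delta))/\lambda}$, which bounds every $\beta_{t-1}$. The costs of sampling and of drift are
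\[
S_f=2\beta\sqrt{2(1+\lambda)NT\gamma_W},\qquad D_f=\frac{B_fW^{3/2}}{\sqrt\lambda}.
\]
Define $\tilde\beta,S_g,D_g$ in the same way from $G,\tilde\gamma_W,B_g$. Put $\hat\gamma_T=\max\{\gamma_T,\tilde\gamma_T\}$ and $B_\Delta=\max\{B_f,B_g\}$.

The asymptotic statements of \cite{deng} leave some conventions implicit, and we fix them as follows. For a failure probability $p\in(0,1)$, take $\delta=p/(2T)$. A nominal restart period $w\in[1,T]$ is rounded to $W=\lceil w\rceil$. Hidden constants depend only on $B,G,\nu,\lambda,p$ and $\kappa=\max_x\tilde k(x,x)$. Finally, $B_\Delta\ge1$; Remark~\ref{rem:budget} shows that some lower bound is necessary. The explicit bounds \eqref{eq:R} and \eqref{eq:V} need none of these conventions.

\begin{theorem}\label{thm}
Let $T\ge4$, $1\le W\le T$ and $\rho\ge4B/\tau$. With probability at least $1-2N\delta$, Algorithm~\ref{alg} satisfies
\begin{align}
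R(T)&\le\tfrac12\rho G\sqrt T+S_f+2D_f+\rho D_g,\label{eq:R}\\
V(T)&\le G\sqrt T+S_g+2D_g.\label{eq:V}
\end{align}
In particular, for $w=\hat\gamma_T^{1/4}T^{1/2}$, with probability at least $1-p$,
\begin{align*}
R(T)&=O\big(\rho G\sqrt T+\rho\,\hat\gamma_T^{7/8}B_\Delta T^{3/4}\big),\\
V(T)&=O\big(G\sqrt T+\hat\gamma_T^{7/8}B_\Delta T^{3/4}\big).
\end{align*}
\end{theorem}

The last two bounds are Theorem~1 of \cite{deng}, without the factor $1+1/\rho$ in its violation bound. The proof is in Section~\ref{sec:proof}. A known budget allows a better period.

\begin{corollary}\label{cor}
For $w=\hat\gamma_T^{1/4}(T/B_\Delta)^{1/2}$, with probability at least $1-p$,
\begin{align*}
R(T)&=O\big(\rho G\sqrt T+\rho\,\hat\gamma_T^{7/8}B_\Delta^{1/4}T^{3/4}\big),\\
V(T)&=O\big(G\sqrt T+\hat\gamma_T^{7/8}B_\Delta^{1/4}T^{3/4}\big).
\end{align*}
If the factor $\hat\gamma_T^{1/4}$ in $w$ is replaced by $\hat\gamma_T^{1/2}$, here or in Theorem~\ref{thm}, then $\hat\gamma_T^{7/8}$ improves to $\hat\gamma_T^{3/4}$.
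\end{corollary}

\begin{remark}\label{rem:budget}
At $B_\Delta=0$, the asymptotic regret bound would read $O(\sqrt T)$, which is false. Take two beams, identity kernel matrices, $\lambda=B=1$ and zero noise. Let $f_t=(W^{-1/2},0)$ and $g_t=(-1,-1)$. Then $\hat g_t\le0$, so $\phi_t=0$ throughout. Suppose the second beam is played $m\le W/2$ times in a full block. At the last play of the first beam in that block,
\[
\min\Big\{1,\frac{\beta_{t-1}}{\sqrt{1+m}}\Big\}\le\hat f_t(2)\le\hat f_t(1)\le\frac{(1+\sqrt2)\beta_{t-1}}{\sqrt W}.
\]
Here $\hat\gamma_T=\Theta(\log T)$, so the right side is below $1$ for large $T$. Hence $m\ge W/6-1$ in every full block, and $R(T)=\Omega(T/\sqrt W)=\Omega(T^{3/4}/\log^{1/8}T)$.
\end{remark}

\section{Proofs of Theorems}\label{sec:proof}
We first bound the estimation error. The rest is deterministic: telescoping $\phi_t^2$ bounds the regret, and telescoping $\phi_t$ bounds the violation.

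\subsection{The Estimation Error}
\begin{lemma}\label{lem}
There are numbers $a_t,b_t\ge0$ with $\sum_ta_t\le D_f$ and $\sum_tb_t\le D_g$ such that, with probability at least $1-2N\delta$, for all $t$ and $x$,
\begin{align}
-a_t&\le\hat f_t(x)-f_t(x)\le a_t+2\beta\sigma_{t-1}(x),\label{eq:f}\\
-b_t&\le g_t(x)-\hat g_t(x)\le b_t+2\tilde\beta\tilde\sigma_{t-1}(x).\label{eq:g}
\end{align}
Moreover, $\sum_t2\beta\sigma_{t-1}(x_t)\le S_f$ and $\sum_t2\tilde\beta\tilde\sigma_{t-1}(x_t)\le S_g$.
\end{lemma}

\begin{proof}
We treat $f$; the same argument applied to $-g$ gives the other claims. Since $X$ is finite, an orthonormal basis of the RKHS gives vectors $\psi(x),\theta_t\in\mathbb R^d$ with $k(x,x')=\psi(x)^\top\psi(x')$, $f_t(x)=\psi(x)^\top\theta_t$ and $\|\theta_t\|\le B$.

Fix a block. Let $\Psi_t$ have the rows $\psi(x_s)^\top$ for $t_0\le s<t$, and let $A_t=\lambda I+\Psi_t^\top\Psi_t$. Write $|y|_t=(y^\top A_t^{-1}y)^{1/2}$. The identity $\Psi_t^\top(K+\lambda I)^{-1}=A_t^{-1}\Psi_t^\top$ gives
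\begin{align*}
\mu_{t-1}(x)&=\psi(x)^\top A_t^{-1}\Psi_t^\top\mathbf r,\\
\sigma_{t-1}(x)&=\sqrt\lambda\,|\psi(x)|_t\le1.
\end{align*}
Also, $\det(A_t/\lambda)=\det(I+K/\lambda)\le e^{2\gamma_{t-t_0}}$.

\emph{Step 1: noise.} Let $Z_t=\sum_{s=t_0}^{t-1}n_s\psi(x_s)$. For each fixed $y\in\mathbb R^d$, sub-Gaussianity makes $\exp(y^\top Z_t/\nu-\|\Psi_ty\|^2/2)$ a supermartingale with initial value $1$. The same holds for its average over $y\sim\mathcal N(0,I/\lambda)$, which equals
\[
\det(A_t/\lambda)^{-1/2}\exp\big(|Z_t|_t^2/(2\nu^2)\big).
\]
Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$. So with probability at least $1-\delta$, throughout the block,
\[
|Z_t|_t\le\nu\sqrt{2\gamma_{t-t_0}+2\log(1/\delta)}=\sqrt\lambda\,(\beta_{t-1}-B).
\]
A union bound covers the $N$ blocks and both functions.

\emph{Step 2: drift.} Let $v$ be the sum of $\|f_{s+1}-f_s\|_k$ over consecutive slots of the block, and set $a_t=v\sqrt{W/\lambda}$ in this block. Summing over all slots gives $\sum_ta_t\le D_f$. The vector $e=[f_s(x_s)-f_t(x_s)]_{t_0\le s<t}$ has $\|e\|\le v\sqrt W$. Substituting $r_s=\psi(x_s)^\top\theta_t+e_s+n_s$ yields
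\[
\mu_{t-1}(x)-f_t(x)=\psi(x)^\top A_t^{-1}\big(Z_t-\lambda\theta_t+\Psi_t^\top e\big).
\]
We have $|\lambda\theta_t|_t\le\sqrt\lambda B$ because $A_t\succeq\lambda I$, and $|\Psi_t^\top e|_t\le\|e\|$ because $\Psi_tA_t^{-1}\Psi_t^\top\preceq I$. By Cauchy--Schwarz,
\begin{align*}
|\mu_{t-1}(x)-f_t(x)|&\le\sigma_{t-1}(x)\,(\beta_{t-1}+a_t)\\
&\le\beta_{t-1}\sigma_{t-1}(x)+a_t.
\end{align*}
This proves \eqref{eq:f} before truncation. Truncation moves the estimate toward $f_t(x)\in[-B,B]$ without crossing it, so both inequalities persist.

\emph{Step 3: widths.} Adding $x_t$ to the data multiplies $\det A_t$ by $1+z_t$, where $z_t=\sigma_{t-1}^2(x_t)/\lambda\le1/\lambda$. Hence $\sum\log(1+z_t)\le2\gamma_W$ over a block. Since $\log(1+z_t)\ge z_t/(1+z_t)\ge\sigma_{t-1}^2(x_t)/(1+\lambda)$, we get $\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le2(1+\lambda)N\gamma_W$. Cauchy--Schwarz gives $\sum_t2\beta\sigma_{t-1}(x_t)\le S_f$.
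\end{proof}

From now on we work on the event of Lemma~\ref{lem} and write $u_t=\hat g_t(x_t)\in[-G,G]$. The choice of $x_t$ and the bound $\hat g_t\le g_t+b_t$ give, for every distribution $\pi$,
\begin{equation}\label{eq:key}
\hat f_t(x_t)-\phi_tu_t\ \ge\ \E_\pi\hat f_t-\phi_t(\E_\pi g_t+b_t).
\end{equation}

\subsection{Proof of the Regret Bound}
Take $\pi=\pi_t^*$ in \eqref{eq:key}. Using $\E_{\pi_t^*}g_t\le0$, $0\le\phi_t\le\rho$ and both sides of \eqref{eq:f}, we obtain
\[
\E_{\pi_t^*}f_t-f_t(x_t)\le2\beta\sigma_{t-1}(x_t)+2a_t+\rho b_t-\phi_tu_t .
\]
Projection onto $[0,\rho]$ does not increase absolute values, so
\[
\phi_{t+1}^2\le\phi_t^2+2\eta\phi_tu_t+\eta^2G^2 .
\]
Since $\phi_1=0$, summing gives $-\sum_t\phi_tu_t\le\eta G^2T/2=\rho G\sqrt T/2$. Summing the first display now proves \eqref{eq:R}. \hfill$\square$

\subsection{Proof of the Violation Bound}
We claim that in every slot
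\begin{equation}\label{eq:step}
u_t\le\frac{\phi_{t+1}-\phi_t}{\eta}+b_t .
\end{equation}
If $\phi_t+\eta u_t\le\rho$, then $\phi_{t+1}\ge\phi_t+\eta u_t$, and \eqref{eq:step} follows. Otherwise $\phi_{t+1}=\rho\ge\phi_t$, so it suffices to show $u_t\le b_t$. In this case, since $T\ge4$,
\[
\phi_t>\rho-\eta G\ge\rho/2\ge2B/\tau .
\]
Taking $\pi=\pi_t^o$ in \eqref{eq:key} and using $|\hat f_t|\le B$ gives
\[
\phi_t(u_t+\tau-b_t)\le2B\le\phi_t\tau .
\]
Thus $u_t\le b_t$, which proves the claim.

By \eqref{eq:g} and \eqref{eq:step},
\[
g_t(x_t)\le\frac{\phi_{t+1}-\phi_t}{\eta}+2\tilde\beta\tilde\sigma_{t-1}(x_t)+2b_t .
\]
Over any interval of slots, the first term sums to at most $\rho/\eta=G\sqrt T$, and the others sum to at most $S_g+2D_g$. The full horizon gives \eqref{eq:V}. \hfill$\square$

\subsection{Choice of the Restart Period}
With $\delta=p/(2T)$, the failure probability is at most $p$. The Slater condition forces $\kappa>0$ and $\tau\le G$, so $\rho\ge4B/G$. Repeating one beam $T$ times shows that $\hat\gamma_T\ge\frac12\log(1+\kappa T/\lambda)$. Therefore $1+\log(1/\delta)=O(\hat\gamma_T)$, and $\beta,\tilde\beta=O(\hat\gamma_T^{1/2})$.

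Since $W\le2w$ and $N\le2T/w$, each of $S_f,S_g,D_f,D_g$ is $O(Q)$, where
\[
Q=\hat\gamma_TT/\sqrt w+B_\Delta w^{3/2}.
\]
So \eqref{eq:R} and \eqref{eq:V} give $R(T)=O(\rho G\sqrt T+\rho Q)$ and $V(T)=O(G\sqrt T+Q)$. The four periods yield:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c}
w & Q/T^{3/4}\\ \hline
\hat\gamma_T^{1/4}T^{1/2} & \hat\gamma_T^{7/8}+\hat\gamma_T^{3/8}B_\Delta\\
\hat\gamma_T^{1/4}(T/B_\Delta)^{1/2} & (\hat\gamma_T^{7/8}+\hat\gamma_T^{3/8})B_\Delta^{1/4}\\
\hat\gamma_T^{1/2}T^{1/2} & \hat\gamma_T^{3/4}(1+B_\Delta)\\
\hat\gamma_T^{1/2}(T/B_\Delta)^{1/2} & 2\hat\gamma_T^{3/4}B_\Delta^{1/4}
\end{array}
\]
As $B_\Delta\ge1$ and $\hat\gamma_T=\Omega(1)$, the first row completes the proof of Theorem~\ref{thm}, and the other rows prove Corollary~\ref{cor}. \hfill$\square$

\section{Conclusion}
The guarantees for restarted GP-UCB with constraints follow from one confidence bound and the single comparison \eqref{eq:key}. Applied to the optimal policy, this comparison bounds the regret. Applied to the Slater policy, it shows that the cap hides no violation beyond the drift error. The proof uses the variation budgets only to bound pointwise differences, so it remains valid when they are measured in the supremum norm. The cap argument does rely on a scalar multiplier, and extending it to several separately enforced constraints is a natural next step.

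\end{document}
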